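# Evaluating Local Policies in Arbitrary Centralized Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arkhangelsky and Rutgers (2025) identify the Marginal Policy Effect (MPE) from one market when eligibility boundaries are smooth, the clearing rule is differentiable, and mean outcomes are continuous. We show that all three conditions can be dropped at almost every baseline policy. For any known mechanism, it suffices that small reforms displace a proportionally small share of agents. This condition is also necessary for the MPE to exist for all reforms and bounded outcomes. The MPE then follows from comparing the agents displaced by a reform with those displaced by its reverse, and it is a covariance with an equilibrium-adjusted outcome. We also locate the limit of identification. Among markets where a reform of size $h$ displaces a share $O(h\log^\beta(1/h))$, the MPE can always be recovered almost everywhere it exists if and only if $\beta\le1$. Finally, in cutoff markets we recover the MPE at almost every capacity vector, even if agents who know their scores report strategically.

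## 1 Introduction

School seats, housing and advertising slots are often allocated by algorithms whose rules are public. A subsidy or an information campaign in such a market changes what some participants report, and through the algorithm it changes what others receive. A comparison of treated and untreated participants misses the second effect.

Arkhangelsky and Rutgers (2025), henceforth AR, show that knowledge of the algorithm can fill this gap. Their Theorem 3.1 identifies the Marginal Policy Effect (MPE), the derivative of aggregate welfare with respect to the policy, from a single equilibrium. It rests on three regularity assumptions:

1. Each allocation probability is a smooth function times the indicator of a region with a smooth boundary (their Assumption 3.1).
2. Reports have a density in the coordinates that cross this boundary, and mean potential outcomes are continuous in those coordinates (Assumption 3.2).
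3. The clearing parameters are differentiable in the distribution of reports (Assumption 3.3).

The first and third are hard to verify for a procedural mechanism such as top trading cycles. The second restricts outcomes that are never observed.

Our main result removes all three at almost every baseline. What remains is a condition on *displacement*, the share of agents whose allocation a reform changes. It must be at most proportional to the size of the reform. Let $\ell_i(\theta)$ be the probability that agent $i$ loses her current allocation under a reform of size $\theta$ and score $s$. The researcher obtains this number by rerunning the algorithm. We prove that

$$
\text{MPE}=\mathbb E_0[Y_i\,s(W_i)]+\lim_{\theta\downarrow0}\frac1\theta\,\mathbb E_0\big[Y_i\{\ell_i(-\theta)-\ell_i(\theta)\}\big].
$$

The formula uses only realized outcomes, and it involves no cutoff or running variable. "Almost every" means that it holds with probability one if the policymaker perturbs her intended policy once, by an arbitrarily small random amount. Only the resulting market is observed. A companion statement holds at a fixed baseline and contains AR's identification claim.

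Our second result asks how irregular a mechanism can be before identification fails. Suppose that changing the treated share by $h$ displaces a share $O(h\log^\beta(1/h))$ of agents. For $\beta\le1$, averaging the comparison over many reform sizes still recovers the MPE almost everywhere it exists. For every $\beta>1$, there is a market in which no function of the data does so.

Our third result concerns strategic reporting, which AR leave open and expect to lead to partial identification. When agents respond to the set of schools they can get into, we recover the MPE exactly, without data on true or reported preferences. We also show that this can fail when admission lotteries are drawn after applications.

The analysis has limits. We study identification and give no estimation rates. We exclude peer effects. Without continuity, the exceptional set of baselines depends on the unknown outcomes, and Section 4.4 shows that this is unavoidable.

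The paper belongs to the literature on causal inference in markets. Munro, Kuang and Wager (2025) and Sahoo and Wager (2022) learn equilibrium responses from auxiliary individual-level perturbations. Munro (2025) identifies global effects for outcomes that the mechanism determines. Bertanha, Henry, Luflade, Mourifié and Razavi (2026) bound global effects on downstream outcomes, using continuity at the cutoffs. Continuity is also the basis of regression discontinuity designs (Hahn, Todd and van der Klaauw, 2001) and of their extension to general algorithms (Narita and Yata, 2021).

Our treatment of cutoff markets is closest to two papers. Bengtsson and Engström (2026) interpret the multi-treatment two-stage least squares coefficient as the equilibrium value of a seat. The seat values in Section 5 are theirs and AR's. We add a proof that these values exist and determine the MPE without continuity, rank conditions or truthful reports. Bertanha, Luflade and Mourifié (2026) bound effects conditional on true preferences under strategic reporting. The MPE turns out not to require that conditioning.

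Several tools are borrowed. The separation of direct and indirect effects follows Hu, Li and Wager (2022), and splitting a change of measure into gains and losses underlies weak derivatives (Pflug, 1996). Appendix A adapts differentiability theorems of Kirchheim (1994), Bongiorno (1998) and Duda (2007). The use of generic capacities follows Debreu (1970), Rader (1973) and Azevedo and Leshno (2016). The summation across scales in Appendix B is in the spirit of Jones (1990).

Section 2 sets up the model and Section 3 states the main results. Section 4 gives examples, Section 5 treats strategic reporting, and Section 6 concludes. Proofs are in the appendices.

## 2 Framework

We keep AR's environment, but treat their allocation rule and market conduct rule as a single object.

### 2.1 Environment

Agent $i$ has potential reports $R_i(w)\in\mathcal R$ and potential outcomes $Y_i(w,a)$. Here $w\in\mathcal W$ is the policy instrument and $a\in\mathcal A=\{0,\dots,K\}$ is the allocation. The spaces $\mathcal W$ and $\mathcal R$ are Polish.

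A *policy* is a probability density $p$ with respect to a reference distribution $\lambda$ on $\mathcal W$, and $\|p'-p\|$ is the $L^1(\lambda)$ distance. Let $Q(\cdot\mid w)$ be the law of $R_i(w)$. Policy $p$ generates the report distribution $P_p=\int Q(\cdot\mid w)p(w)\lambda(dw)$.

**Assumption 2.1 (Known Mechanism).** *Under policy $p$, conditional on her treatment, potential reports and potential outcomes, agent $i$ receives $a$ with probability $\mu_a(R_i,P_p)$. The function $\mu$ is known and is Borel in the report.*

The dependence on $P_p$ is unrestricted. We write $\mu_a(r;p)$ for $\mu_a(r,P_p)$.

**Assumption 2.2 (Random Assignment and Invariance).** *The treatment $W_i$ is independent of potential reports and outcomes, whose distribution does not vary with the policy. The function $m(w,r,a)=\mathbb E[Y_i(w,a)\mid R_i(w)=r]$ is bounded.*

We call $(\mu,Q)$ a *market*, and a market together with potential outcomes an *economy*. Let $\Lambda$ be the product of $\lambda(dw)Q(dr\mid w)$ and counting measure on $\mathcal A$. Welfare is the average outcome,

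$$
\mathcal U(p)=\int m(w,r,a)\,p(w)\,\mu_a(r;p)\,d\Lambda .
$$

The researcher knows the law of $(Y_i,A_i,R_i,W_i)$ under one baseline $p>0$, with expectation $\mathbb E_0$. This reveals $Q$, so she can compute $\mu(\cdot\,;p')$ for every policy $p'$. We write $\bar m(r,a)=\mathbb E_0[m(W_i,r,a)\mid R_i=r]$. This is the function that AR assume bounded and continuous.

A *local reform* is a family of policies $p_\theta$, for $\theta$ in a neighborhood of zero, with $p_0=p$ and

$$
\|p_\theta-p-\theta sp\|=o(\theta).
$$

Its score $s$ is integrable and has mean zero under the baseline. Every such $s$ is a score, as $p_\theta\propto p(1+\theta s)^+$ shows. The MPE is the derivative of $\mathcal U(p_\theta)$ at $\theta=0$.

### 2.2 From Policy to Displacement

The smallest share of the baseline population whose allocation must change when $p'$ replaces $p$ is

$$
\delta(p,p')=\tfrac12\,\mathbb E_0\sum_a|\mu_a(R_i;p')-\mu_a(R_i;p)|.
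$$

**Definition 1 (Finite Displacement).** A baseline $p$ has *finite displacement* if $\delta(p,p')=O(\|p'-p\|)$ as $p'\to p$.

This is a property of the market alone, so the data determine whether it holds.

Let $L_0$ be the space of mean-zero functions in $L^1(\lambda)$. Take $b_1,b_2,\ldots\in L_0$ with dense span and $\sum_k\|b_k\|_\infty<1$. Set $p_\xi=1+\sum_k\xi_kb_k$, where the $\xi_k$ are independent and uniform on $[-1,1]$.

**Definition 2 (Almost Every Baseline).** A statement holds *at almost every baseline* if, for each such sequence $(b_k)$, it holds at $p_\xi$ with probability one.

One can think of $\lambda$ as the intended policy and of $p_\xi$ as the implemented one. Since $\lambda$ is arbitrary, for finite $\mathcal W$ our results hold at Lebesgue-almost every vector of treatment shares.

## 3 The Marginal Policy Effect

We first explain the identification strategy informally. We then state the main theorem and examine how far its condition can be weakened. Appendix B contains the proofs.

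### 3.1 The Indirect Effect: Gains and Losses

A reform takes allocation $a$ from some agents and gives it to others. The losses are observable, because an agent who would lose $a$ holds it at the baseline. The probability of such a loss is

$$
\ell_i(\theta)=\left(1-\frac{\mu_{A_i}(R_i;p_\theta)}{\mu_{A_i}(R_i;p)}\right)^+,
$$

and the outcomes given up total $\mathbb E_0[Y_i\ell_i(\theta)]$. The gains are not observable in general.

Our strategy is to replace the gains from a reform by the losses from its reverse. At a cutoff, this replaces agents just below the threshold by agents just above it. To see why it works more generally, weight each agent by her outcome. The indirect effect is gains minus losses. Call gains plus losses the *turnover*. For nonnegative outcomes, turnover is a distance between two allocations. A Lipschitz curve in any metric space has the same speed forward and backward at almost every point. So a reform and its reverse have equal turnover and opposite indirect effects, to first order. The gains from one must then equal the losses from the other.

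### 3.2 The Equilibrium-Adjusted Outcome

**Theorem 3.1 (The MPE in an Arbitrary Market).** *Let Assumptions 2.1 and 2.2 hold.*

**(a)** *At almost every baseline with finite displacement, the MPE exists for every local reform, depends only on its score, and equals*

$$
\mathcal U'(s)=\mathbb E_0[Y_i\,s(W_i)]+\lim_{\theta\downarrow0}\frac1\theta\,\mathbb E_0\big[Y_i\{\ell_i(-\theta)-\ell_i(\theta)\}\big].\tag{1}
$$

**(b)** *Let $\mathcal M$ be a class of bounded Borel functions on $\mathcal R\times\mathcal A$ that is separable in the supremum norm. A single exceptional set in (a), not depending on outcomes, serves for all economies whose baseline $\bar m$ lies in $\mathcal M$.*

**(c)** *Fix any baseline and a local reform with $\delta(p,p_\theta)\to0$. Let $\mathcal M$ be a linear space of bounded Borel functions on $\mathcal R\times\mathcal A$, closed under absolute values. Suppose $\theta\mapsto\mathbb E_0\sum_ag(R_i,a)\mu_a(R_i;p_\theta)$ is differentiable at zero for every $g\in\mathcal M$. Then the MPE exists in every economy with $\bar m\in\mathcal M$, and any two such economies with the same data have the same MPE.*

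Part (a) uses none of AR's Assumptions 3.1–3.3. Part (b) shows what continuity adds. With continuous outcomes on a compact report space, the MPE is point identified in the usual sense outside a null set that depends only on the market. Part (c) covers every baseline that AR cover, given our bound on $m$: their Lemma B.3 supplies the required derivative for their class of outcomes.

AR's separation principle extends to this setting.

**Corollary 3.1 (Separation).** *At the baselines in part (a), there is a bounded function $\psi$, determined by the data up to a constant, such that for every score*

$$
\mathcal U'(s)=\mathbb E_0[\Psi_i\,s(W_i)],\qquad \Psi_i=Y_i+\psi(W_i).
$$

*If also $\delta(p,p')=O(\|P_{p'}-P_p\|_{TV})$ as $p'\to p$, then $\psi(W_i)$ can be replaced by a bounded function of $R_i$.*

### 3.3 The Limits of Identification

Finite displacement is the weakest condition under which the MPE can exist for all reforms and outcomes.

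**Proposition 3.1 (Necessity).** *If $\delta(p,p_\theta)/|\theta|$ is unbounded as $\theta\to0$ along a local reform, that reform has no finite MPE for a residual set of bounded continuous outcome functions $m(r,a)$. Such a reform exists at every baseline without finite displacement.*

The MPE may still exist for particular outcomes, and one can ask whether it is then identified. Let $W_i$ be binary and index policies by the treated share $x\in[0,1]$.

**Definition 3 (Recoverability).** The MPE is *recoverable* in a market if there is a Borel function $\Phi$ of the law of the data such that, in every economy on that market, $\Phi=\mathcal U'(x)$ for almost every $x$ at which $\mathcal U'(x)$ exists.

**Theorem 3.2 (The Identification Threshold).** *Consider markets that satisfy*

$$
\sup_{|x-x'|\le h}\delta(x,x')=O\big(h\log^\beta(1/h)\big)\quad\text{as }h\downarrow0.\tag{2}
$$

**(a)** *If $\beta\le1$, the MPE is recoverable in every such market.*

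**(b)** *If $\beta>1$, there is such a market, with one good in fixed supply, in which the MPE is not recoverable. This remains true if we consider only economies with $|Y_i|\le1$ and absolutely continuous welfare.*

In part (a), turnover can have infinite speed, so the argument of Section 3.1 is unavailable. The proof shows instead that the errors at different reform sizes are nearly orthogonal, and averages them out. Part (b) shows that knowing the mechanism is not by itself enough for identification. The mechanism there is artificial and serves to fix the exponent.

## 4 Examples

To apply Theorem 3.1, one only has to bound displacement. There is no need to differentiate the equilibrium. Appendix C proves the two propositions below.

### 4.1 Price-Based Allocation with Many Goods

Agents report values $V_{i1},\dots,V_{iK}$ and receive the good that maximizes $V_{ik}-c_k$, where $V_{i0}=c_0=0$. Prices are nonnegative. Demand for good $k$ is at most $q_k>0$, with equality if $c_k>0$.

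**Proposition 4.1.** *Suppose $V_{ik}-V_{il}$ has no atoms for distinct $k,l\in\mathcal A$. For any selection of clearing prices, $\delta(p,p')\le K\|P_{p'}-P_p\|_{TV}$.*

Bansil and Kitagawa (2022) prove a bound of this kind for changes in supply. It implies that (1) holds at almost every baseline, with an externality that depends only on the report. Values need not have a density, and prices need not be unique or continuous in the policy.

### 4.2 Auctions

Consider any fixed symmetric mechanism with $n$ independent participants. Coupling the opponents' reports gives $\delta(p,p')\le(n-1)\|P_{p'}-P_p\|_{TV}$, so Theorem 3.1 applies.

With a revenue-maximizing reserve price $c_0$, AR's formula is not a single covariance, because it evaluates the report score $s_R(r)=\mathbb E_0[s(W_i)\mid R_i=r]$ at the point $c_0$. Letting the correction depend on $W_i$, as in Corollary 3.1, removes this obstacle. If the conditional report densities are continuous and uniformly bounded, then $f_R(c_0)s_R(c_0)=\mathbb E_0[f_{R\mid W}(c_0\mid W_i)s(W_i)]$.

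### 4.3 Top Trading Cycles

In the continuum model of Leshno and Lo (2021), cutoffs solve a differential equation that changes whenever a school fills. AR outline this case and assume the differentiability they need. Here primitive conditions suffice.

**Proposition 4.2.** *Suppose all schools are acceptable and total capacity is below one. Suppose that, given $w$, rankings and priorities $V_i\in[0,1]^K$ have a density that is bounded, bounded away from zero and Lipschitz in priorities, uniformly in $w$. Then top trading cycles has finite displacement at every baseline.*

### 4.4 Discussion

The exceptional set in Theorem 3.1(a) cannot be removed. Let one good go to the agents with $R_i\ge c$ at the baseline, and set

$$
m(r,1)=t\,\mathbf 1\{r<c\},\qquad m(r,0)=-t\,\mathbf 1\{r\ge c\}.
$$

Observed outcomes are zero for every $t$. Yet the effect of the good is $t$, and the MPE of a reform that moves the cutoff is proportional to $t$. This economy is tailored to one cutoff. The theorem says that no economy can defeat (1) at a non-negligible set of baselines with finite displacement.

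## 5 Applications and Extensions

We now let reports respond to the equilibrium. The researcher can then no longer rerun the algorithm, since she does not know the counterfactual reports. Proofs are in Appendix D.

### 5.1 School Choice with Strategic Reporting

Fix any baseline policy. Agent $i$ has a score $V_{ik}(w)$ at school $k$. Each score has an atomless marginal distribution, and we express it in baseline percentiles, so that it is uniform on $[0,1]$. The joint distribution is unrestricted, which allows common exams and shared tie-breakers. Cutoffs $c\in[0,1]^K$ give the budget set $B_i(c)=\{k:V_{ik}\ge c_k\}$. The next assumption replaces Assumptions 2.1 and 2.2.

**Assumption 5.1 (Response to Budget Sets).** *An agent with treatment $w$ and budget set $B$ has placement $A_i(w,B)\in B\cup\{0\}$ and outcome $Y_i(w,B)$. These functions and $V_i(\cdot)$ are policy invariant and independent of $W_i$. The means $\mathbb E[Y_i(w,B)\mid V_i(w)]$ are uniformly bounded.*

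Given capacities $q$, cutoffs form an *equilibrium* if enrollment at each school $k$ is at most $q_k$, with equality when $c_k>0$. The researcher observes the baseline cutoffs $c^0$ and the law of $(Y_i,A_i,V_i,W_i)$.

This covers deferred acceptance with truthful reports. It also covers any strategic play whose result is stable with respect to true preferences (Azevedo and Leshno, 2016; Fack, Grenet and He, 2019). An example is a student with a short list who knows the cutoffs and lists her best feasible school. Outcomes may also depend directly on the budget set.

For an observed variable $X_i$, define its jump at cutoff $j$ by

$$
\mathcal J_j[X]=\lim_{h\downarrow0}\Big(\mathbb E_0[X_i\mid c_j^0\le V_{ij}<c_j^0+h]-\mathbb E_0[X_i\mid c_j^0-h\le V_{ij}<c_j^0]\Big).
$$

The comparison includes all agents, whether or not they applied to $j$.

**Theorem 5.1 (The MPE under Strategic Reporting).** *Under Assumption 5.1, the following hold for almost every $q\in(0,\infty)^K$ and every baseline equilibrium $c^0$, where $S=\{k:c_k^0>0\}$.*

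**(a)** *There is exactly one $v\in\mathbb R^S$ such that*

$$
\Psi_i=Y_i-\sum_{k\in S}v_k\mathbf 1\{A_i=k\}
$$

*satisfies $\mathcal J_j[\Psi]=0$ for all $j\in S$.*

**(b)** *Every local reform has equilibria $c^\theta\to c^0$. Along any such family the MPE exists and equals $\mathbb E_0[\Psi_i\,s(W_i)]$.*

**(c)** *If $A_i(w,B)$ maximizes a strict preference over $B\cup\{0\}$, then $c^0$ is the only baseline equilibrium, and every family of equilibria converges to it.*

AR describe two obstacles under strategic reporting. Reports may sort at the cutoff, and outcomes may be correlated with latent preferences. Neither arises here, because the jumps condition on neither reports nor preferences.

### 5.2 Discussion: Lotteries Drawn after Application

If tie-breakers are drawn after reports are submitted, agents respond to admission odds, as in Agarwal and Somaini (2018). A single market need not contain any variation in these odds.

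**Proposition 5.1.** *There is a family of two-school economies, with a binary treatment and a lottery drawn after application, for which no Borel function of the law of the data equals the MPE at almost every treated share and capacity in every economy.*

If the same agents saw their lottery numbers before applying, Theorem 5.1 would apply. The timing of disclosure can therefore decide whether the MPE is identified.

## 6 Conclusion

At almost every baseline, identification of the MPE requires neither a smooth mechanism nor continuous outcomes. It depends on how many agents a small reform displaces. Proportional displacement yields a single formula for all mechanisms. One additional logarithmic factor preserves recoverability, and any higher power can destroy it. In cutoff markets, identification also survives strategic reporting when agents respond to their budget sets.

## Appendix A. Differentiating Allocations

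We use five standard facts. For (F1), (F3) and (F4), see Evans and Gariepy (2015, Chapters 2–3).

- **(F1)** A Lipschitz function on an open subset of $\mathbb R^d$ is differentiable almost everywhere.
- **(F2)** For a Lipschitz curve $G$ in a metric space, $\lim_{\theta\to0}\operatorname{dist}(G(t+\theta),G(t))/|\theta|$ exists for almost every $t$ (Ambrosio, Gigli and Savaré, 2008, Theorem 1.1.2).
- **(F3)** A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.
- **(F4)** A Lipschitz map from $\mathbb R^d$ to $\mathbb R^d$ sends null sets, and the set where its derivative is singular, to null sets. A Lipschitz image of $\mathbb R^d$ in $\mathbb R^{d+1}$ is null.
- **(F5)** Adding a square-summable sequence to independent standard normal variables gives a law with the same null sets (Kakutani, 1948).

**Lemma A.1.** *Let $F$ be any bounded map from policies to $L^1(\Lambda)$, and let $\mathcal G\subset L^\infty(\Lambda)$ be separable. The following holds at almost every baseline $p$ with $\|F(p')-F(p)\|=O(\|p'-p\|)$. For each $g\in\mathcal G$ there are a continuous linear functional $T_g$ and a function $N_g$ on $L_0$ such that, for all policies $p_\theta=p+\theta u+o(\theta)$,*

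$$
\int g\,\{F(p_\theta)-F(p)\}\,d\Lambda=\theta T_g(u)+o(\theta),\qquad
\int g\,|F(p_\theta)-F(p)|\,d\Lambda=|\theta|N_g(u)+o(\theta).
$$

*Proof.* **Step 1: Lipschitz maps.** Let $H:L^1(\lambda)\to\mathbb R$ and $G:L^1(\lambda)\to\ell^\infty$ be Lipschitz. Consider

$$
\lim_{\theta\to0}\frac{H(p+\theta u)-H(p)}{\theta},\qquad \lim_{\theta\to0}\frac{\|G(p+\theta u)-G(p)\|}{|\theta|},\tag{A.1}
$$

where $p=p_\xi$ and $u$ is a rational combination of $b_1,\dots,b_k$. The quotients are continuous in $(\xi,\theta)$ for $\theta\neq0$, so the events below are Borel. Condition on $(\xi_j)_{j>k}$. Apply (F1) to $H$, and apply (F2) to $G$ on lines parallel to $u$. By Fubini's theorem, almost surely both limits exist for all such $u$ and all $k$, and the first is additive in $u$.

The quotients are Lipschitz in $u$, uniformly in $\theta$. Hence both limits exist for all $u\in L_0$, and the first is linear and continuous. Neither changes if $p+\theta u$ is perturbed by $o(\theta)$.

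**Step 2: One function $g\ge0$.** Let $S_n$ be the set of policies $p$ with $\|F(p')-F(p)\|\le n\|p'-p\|$ for all policies $p'$. Since $F$ is bounded, the baselines in the lemma lie in $\bigcup_nS_n$. It suffices to treat one nonempty $S_n$.

The map $gF$ is Lipschitz on $S_n$. Its image is separable and so embeds isometrically in $\ell^\infty$. Using (F3) in each coordinate, extend the embedded map to a Lipschitz $G$ on $L^1(\lambda)$. Likewise extend $\int gF\,d\Lambda$ from $S_n$ to a Lipschitz $H$. Apply Step 1 to $G$, to $H$ and to $\operatorname{dist}(\cdot,S_n)$.

Let $p\in S_n$ be a baseline at which these conclusions hold. The distance function is minimized at $p$, so its derivative there is zero. We can therefore choose $\tilde p_\theta\in S_n$ with $\|\tilde p_\theta-p_\theta\|=o(\theta)$. Since $p$ and $\tilde p_\theta$ lie in $S_n$, (A.1) gives both expansions with $\tilde p_\theta$ in place of $p_\theta$. By the definition of $S_n$,

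$$
\|F(p_\theta)-F(\tilde p_\theta)\|\le n\|p_\theta-\tilde p_\theta\|=o(\theta),
$$

so they also hold for $p_\theta$.

**Step 3: All of $\mathcal G$.** Apply Step 2 to the positive and negative parts of a countable dense subset of $\mathcal G$. At $p\in S_n$, both integrals are linear in $g$ and bounded in absolute value by $n\|g\|_\infty|\theta|(\|u\|+o(1))$. Every $u\in L_0$ arises from some family of policies, so the expansions, and the linearity and continuity of $T_g$, pass to uniform limits in $g$. ∎

## Appendix B. Derivation of the Marginal Policy Effect

### B.1 Proof of Theorem 3.1 and Corollary 3.1

Write $\Delta_\theta=\mu(\cdot\,;p_\theta)-\mu(\cdot\,;p)$. Then

$$
\mathcal U(p_\theta)-\mathcal U(p)=\int m\,(p_\theta-p)\,\mu(\cdot\,;p_\theta)\,d\Lambda+\int mp\,\Delta_\theta\,d\Lambda .
$$

If $\delta(p,p_\theta)\to0$, then $\int|s|\,p\,|\Delta_\theta|\,d\Lambda\to0$ by dominated convergence. Since $m$ is bounded,

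$$
\mathcal U(p_\theta)-\mathcal U(p)=\theta\,\mathbb E_0[Y_is(W_i)]+\int mp\,\Delta_\theta\,d\Lambda+o(\theta).\tag{B.1}
$$

The definition of $\ell_i$ gives the exact identity

$$
\mathbb E_0[Y_i\ell_i(\theta)]=\int mp\,(-\Delta_\theta)^+\,d\Lambda=\tfrac12\int mp\,(|\Delta_\theta|-\Delta_\theta)\,d\Lambda.\tag{B.2}
$$

No overlap is needed, because $(-\Delta_\theta)^+$ vanishes wherever the baseline allocation probability does.

**Part (a).** Apply Lemma A.1 with $F(p)=\mu(\cdot\,;p)$ and with $\mathcal G$ the closed span of $m,mb_1,mb_2,\dots$. This space contains $g=mp$ for every $p=p_\xi$. Each $p_\xi$ is bounded away from zero, so finite displacement gives the condition on $F$. By (B.1), the MPE is

$$
\mathbb E_0[Y_is(W_i)]+T_g(sp).
$$

By (B.2), $\mathbb E_0[Y_i\ell_i(\theta)]=\tfrac12\{|\theta|N_g(sp)-\theta T_g(sp)\}+o(\theta)$. Subtracting this from its value at $-\theta$ cancels $N_g$ and proves (1).

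**Part (b).** Since $\Delta_\theta$ depends only on $(r,a)$, we may replace $m$ by $\bar m$ in the integrals in (B.1) and (B.2). Repeat the argument with $\mathcal G$ the closed span of all $g$ and $gb_k$ with $g\in\mathcal M$. This space is separable and does not depend on the economy.

**Part (c).** Existence follows from (B.1). Suppose two economies have the same data, and let $g\in\mathcal M$ be the difference of their functions $\bar m$. Since $\bar m(R_i,A_i)=\mathbb E_0[Y_i\mid R_i,A_i]$, we have $g(R_i,A_i)=0$ almost surely. The function $\theta\mapsto\int|g|\,p\,\mu(\cdot\,;p_\theta)\,d\Lambda$ is nonnegative, vanishes at zero and is differentiable there. It is therefore $o(\theta)$. Hence $\int gp\,\Delta_\theta\,d\Lambda=o(\theta)$, and the two MPEs agree by (B.1).

**Corollary 3.1.** Extend $T_g$ to $L^1(\lambda)$ and represent it by a bounded $\psi$. Then $T_g(sp)=\mathbb E_0[\psi(W_i)s(W_i)]$. Formula (1) determines this for every mean-zero $s$, and so determines $\psi$ up to a constant. Under the additional condition, $|T_g(sp)|\le C\,\mathbb E_0|s_R(R_i)|$ for a constant $C$. Thus $T_g(sp)$ is a bounded linear functional of $s_R\in L^1(P_p)$. The Hahn–Banach theorem represents it by a bounded function of the report. ∎

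### B.2 Proof of Proposition 3.1

Choose $\theta_n\to0$ with $\delta(p,p_{\theta_n})/|\theta_n|\to\infty$. On the Banach space of bounded continuous functions on $\mathcal R\times\mathcal A$, the functional $m\mapsto\theta_n^{-1}\int mp\,\Delta_{\theta_n}d\Lambda$ has norm $2\delta(p,p_{\theta_n})/|\theta_n|$. By the uniform boundedness principle, its values are unbounded in $n$ for a residual set of $m$. The rest of the welfare change is $O(\theta_n)$, so the MPE does not exist for these $m$.

If displacement is not finite, take $p_n\to p$ with $\delta(p,p_n)/\|p_n-p\|\to\infty$. Put $\theta_n=\{\delta(p,p_n)\|p_n-p\|\}^{1/2}$, passing to a strictly decreasing subsequence. Set $p_\theta=p_n$ at $\theta=\theta_n$ and $p_\theta=p$ otherwise. This is a local reform with score zero, and $\delta(p,p_n)/\theta_n\to\infty$. ∎

### B.3 Proof of Theorem 3.2(a)

Let $f_x=p_x\,\mu(\cdot\,;p_x)$ be the density of $(W_i,R_i,A_i)$ at share $x$. Set $f_x=f_0$ for $x<0$ and $f_x=f_1$ for $x>1$. Since $\|f_x-f_{x'}\|\le2|x-x'|+2\delta(x,x')$ on $[0,1]$, condition (2) gives

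$$
\|f_{x+2^{-j}}-f_x\|\le Cj2^{-j}\qquad(x\in\mathbb R,\ j\ge1).
$$

Here and below, $C$ is a constant that may change from line to line.

**Step 1: The formula.** The data at $x$ determine

$$
O(x,x')=\mathbb E_x\big[Y_i(1-f_{x'}/f_x)^+\big]=\int m\,(f_x-f_{x'})^+d\Lambda .
$$

Let $\hat U_j(x)=2^j\{O(x,x-2^{-j})-O(x,x+2^{-j})\}$. Put $\omega_j=1/(j\log j)$ and $\Omega_N=\sum_{j=2}^N\omega_j\sim\log\log N$. Fix $N_k$ with $\Omega_{N_k}\ge k^2$, and define

$$
\Phi=\lim_{k\to\infty}\Omega_{N_k}^{-1}\sum_{j=2}^{N_k}\omega_j\hat U_j(x),
$$

with $\Phi=0$ if the limit does not exist. This is Borel, because the $L^1$-continuous map $x\mapsto f_x$ has a jointly Borel version.

With $h=2^{-j}$, define

$$
d(x,x')=\int m\,|f_x-f_{x'}|\,d\Lambda,\qquad L_j(x)=\frac{d(x,x+h)}h,\qquad e_j(x)=\frac{L_j(x)-L_j(x-h)}2 .
$$

The identity $t^+=(|t|+t)/2$ gives

$$
\hat U_j(x)=\frac{\mathcal U(x+h)-\mathcal U(x-h)}{2h}-e_j(x).
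$$

Weighted averages of the first term converge to $\mathcal U'(x)$ wherever it exists. It remains to show that the averages of $e_j$ vanish almost everywhere. By linearity we may assume $0\le m\le1$. Then $d$ satisfies the triangle inequality, $0\le L_j\le Cj$, and $L_j$ vanishes outside $[-1,1]$. Norms and inner products below are in $L^2(\mathbb R)$.

**Step 2: The size of the errors.** The triangle inequality gives $0\le L_{j-1}(x)\le\tfrac12\{L_j(x)+L_j(x+h)\}$. By the parallelogram law, $\|L_{j-1}\|^2+\|e_j\|^2\le\|L_j\|^2$. Summing over $j$,

$$
\sum_{j=2}^N\|e_j\|^2\le CN^2.\tag{B.3}
$$

**Step 3: Near orthogonality.** Let $i<j$ and $h=2^{-j}$. Then

$$
|L_i(x+h)-L_i(x)|\le2^i\{d(x,x+h)+d(x+2^{-i},x+2^{-i}+h)\}\le Cj2^{i-j},
$$

and the same bound holds for $e_i$. A change of variable gives

$$
|\langle e_i,e_j\rangle|=\tfrac12\left|\int L_j(x)\{e_i(x)-e_i(x+h)\}\,dx\right|\le Cj^22^{i-j}.\tag{B.4}
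$$

**Step 4: Averaging.** Expand $\|\sum_{j=2}^N\omega_je_j\|^2$ over pairs $i\le j$. By (B.4), pairs with $j-i>4\log_2j$ contribute at most $C\sum_jj^{-2}$. Each index $j$ belongs to $O(\log j)$ of the other pairs. Using $2|\langle a,b\rangle|\le\|a\|^2+\|b\|^2$, these contribute at most

$$
C\sum_{j=2}^N\frac{\|e_j\|^2}{j^2\log j}.
$$

By (B.3), the terms with $2^n\le j<2^{n+1}$ sum to $O(1/n)$. The total is therefore $O(\Omega_N)$.

Hence $\|\Omega_{N_k}^{-1}\sum_{j=2}^{N_k}\omega_je_j\|^2\le C/k^2$. These bounds are summable, so the averages tend to zero almost everywhere. ∎

### B.4 Proof of Theorem 3.2(b)

We build a market and draw its outcomes at random. For a set of shares $x$ of positive measure, we then find a shift of outcomes that leaves the data at $x$ unchanged, moves the MPE, and preserves events of probability one.

**Step 1: The market.** Let $\tau_n=2^{-2^{n+1}}$ for $n\ge0$, so that $\tau_{n+1}=\tau_n^2$. An *$n$-cell* is an interval $[i\tau_n,(i+1)\tau_n)$ with $i\in\mathbb Z$. Let $M_n=M2^{\beta n}$, with $M$ chosen below.

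Each agent has a group $n\ge1$ and a label $z$ on the circle $\mathbb R/4\tau_{n-1}\mathbb Z$. Labels in group $n$ have density $\kappa M_n$, where $\kappa$ makes the total mass one. The report is $(W_i,n,z)$, so the report distribution determines $x$.

Let $I$ be the $n$-cell containing $x$, and let $y\in[0,1)$ be the relative position of $x$ in $I$. Reading labels modulo $4\tau_{n-1}$, the mechanism allocates as follows.

- If $n$ is even, it serves labels $z\le x$ in $I$, and serves labels in the preceding cell with probability $1-y$.
- If $n$ is odd, it serves labels $z>x$ in $I$, and serves labels in the following cell with probability $y$.

Nobody else is served. The mass served in group $n$ is always $\kappa M_n\tau_n$. The rule is $L^1$-continuous across cell boundaries, and changing $x$ by at most $h$ displaces at most $2\kappa M_n\min(h,\tau_n)$ in this group. For $\tau_{N+1}\le h<\tau_N$, the sum over groups is $O(h2^{\beta N})$. This proves (2).

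For a bounded function $g$ of the labels in group $n$, let $\Gamma_ng(x)=(-1)^n\int g(z)\mu_1(n,z;x)\,dz$. This is Lipschitz in $x$, and direct differentiation gives

$$
(\Gamma_ng)'=g-\Pi_ng\quad\text{almost everywhere}.\tag{B.5}
$$

Here $\Pi_ng(x)$ is the average of $g$ over the cell preceding $I$ if $n$ is even, and over the cell following $I$ if $n$ is odd.

**Step 2: The outcomes.** The Haar function of a dyadic interval equals $1$ on its left half, $-1$ on its right half, and zero elsewhere. For $n\ge0$, take the Haar functions of all dyadic intervals in $[0,4\tau_n)$ with length in $(\tau_{n+3},\tau_{n+1}]$. There are $12\cdot2^n$ such lengths. Let $Z_n$ be their sum with $N(0,2^{\beta n})$ coefficients, extended with period $4\tau_n$. All coefficients are independent, so $Z_n(z)$ has variance $12\cdot2^{(1+\beta)n}$.

For $n\ge1$, put $X_n=Z_{n-1}-Z_n$. It has period $4\tau_{n-1}$ and mean zero on each $n$-cell. Let $X_n-\rho_n$ be its truncation to $[-M_n,M_n]$. In group $n$, set

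$$
Y(w,0)=0,\qquad Y(w,1)=(-1)^n\{X_n(z)-\rho_n(z)\}/M_n\in[-1,1].
$$

For any $k>1$,

$$
\mathbb E(|X_n(z)|+2-M_n)^+\le M_n^{1-k}\,\mathbb E(|X_n(z)|+2)^k\le C_kM^{1-k}2^{n\{\beta-k(\beta-1)/2\}}.
$$

The left side does not depend on $z$. Since $\beta>1$, we can choose $k$ and then $M$ so that its sum over $n$, denoted $\varepsilon$, is below $1/4$. Thus, for every $x$,

$$
\mathbb E\sum_n|\rho_n(x)-\Pi_n\rho_n(x)|\le2\varepsilon.\tag{B.6}
$$

This remains true if each $X_n$ is shifted by a deterministic function bounded by $2$.

**Step 3: Welfare.** We have $\mathcal U=\kappa\sum_n\Gamma_n(X_n-\rho_n)$, and the series converges uniformly. By (B.5) and $\Pi_nX_n=0$, the derivative of $\sum_{n\le N}\Gamma_nX_n$ is $Z_0-Z_N$. For a dyadic rational $x$, $\int_0^xZ_N=0$ for all large $N$. By (B.6) and the continuity of $\mathcal U$, almost surely

$$
\mathcal U(x)-\mathcal U(0)=\kappa\int_0^x\Xi(Z,t)\,dt\ \text{ for all }x,\qquad \Xi(Z,\cdot)=Z_0-\sum_n(\rho_n-\Pi_n\rho_n).
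$$

So welfare is absolutely continuous, with derivative $\kappa\Xi$ almost everywhere.

**Step 4: An unobservable shift.** Call $x$ *interior* if, for all $j\ge2$, its $j$-cell is neither the first nor the last in its $(j-1)$-cell. The other $x$ have measure at most $2\sum_{j\ge1}\tau_j<1$. Fix an interior $x$ and define $\varphi_j$ for $j\ge2$ as follows.

- For even $j$, $\varphi_j=1$ on the part $z\le x$ of the $j$-cell of $x$, and $\varphi_j$ is constant on the preceding $j$-cell.
- For odd $j$, $\varphi_j=1$ on the part $z>x$ of the $j$-cell of $x$, and $\varphi_j$ is constant on the following $j$-cell.

Elsewhere $\varphi_j=0$. The constant lies in $[-1,0]$ and is chosen so that $\int\varphi_j=0$. The support of $\varphi_j$ lies in the $(j-1)$-cell of $x$.

Let $\chi_n$ be the $4\tau_n$-periodic extension of $\varphi_{n+2}+\varphi_{n+3}$. This sum is supported in one $(n+1)$-cell, has integral zero, and is bounded by one. It equals one on the whole $(n+3)$-cell of $x$. It is therefore constant on $(n+3)$-cells and has at most four jumps.

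Consequently $\chi_n$ is a combination of the Haar functions used in $Z_n$. At each length, at most four coefficients are nonzero, and each is at most one in absolute value. The squared coefficients, divided by the variances, sum to at most $48\sum_n2^{(1-\beta)n}<\infty$. By (F5), the laws of $Z$ and $Z+\chi$ have the same null sets.

Replacing $Z$ by $Z+\chi$ adds $\chi_{n-1}-\chi_n$ to $X_n$. On the $n$-cell of $x$ and its two neighbors, this addition equals $\varphi_{n+1}-\varphi_{n+3}$, since no periodic copy meets these cells. That function is supported in the $n$-cell of $x$, on the side that is not served. Hence $Z$ and $Z+\chi$ generate the same data at $x$.

**Step 5: Conclusion.** Suppose $\Phi$ recovers the MPE. By Fubini's theorem, there is an interior $x$ at which $\Phi=\kappa\Xi(Z,x)$ almost surely. By Step 4, $\Xi(Z+\chi,x)=\Xi(Z,x)$ almost surely. But $\chi_0(x)=1$, so (B.6) gives

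$$
\mathbb E[\Xi(Z+\chi,x)-\Xi(Z,x)]\ge1-4\varepsilon>0,
$$

a contradiction. ∎

## Appendix C. Examples

### C.1 Proof of Proposition 4.1

Let $c$ and $c'$ clear the market under $P=P_p$ and $P'=P_{p'}$. Let $A(c)$ be the choice at prices $c$. Apart from a null set, an agent switches from $a$ to $b$ only if $c_a'-c_a>c_b'-c_b$.

Consider the nonempty proper subsets of $\mathcal A$ of the form $T=\{k:c_k'-c_k>t\}$. There are at most $K$ of them. No agent enters such a set, and every agent who switches leaves at least one.

If $0\notin T$, each good in $T$ has $c_k'>0$ and sells out under $P'$. If $0\in T$, each good outside $T$ has $c_k>0$ and sells out under $P$. In both cases $P(A(c)\in T)\le P'(A(c')\in T)$. The mass leaving $T$ is therefore

$$
P(A(c)\in T)-P(A(c')\in T)\le\|P'-P\|_{TV}.
$$

Summing over $T$ proves the bound. ∎

### C.2 Proof of Proposition 4.2

**The mechanism.** We use the description in Leshno and Lo (2021). At time $t$, the remaining students are those with $V_i\le x(t)$, where $x(0)=(1,\dots,1)$. Enrollment is $z(t)$, with $z(0)=0$, and the open schools are $\mathcal C=\{k:z_k<q_k\}$.

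For $b,k\in\mathcal C$, let $H_{bk}$ be the marginal density of remaining students with $V_{ib}=x_b$ whose favorite open school is $k$. The dynamics are $\dot x_b=-d_b$ and $\dot z_k=\sum_bd_bH_{bk}$, where $d\ge0$ solves

$$
\sum_{b\in\mathcal C}d_bH_{bk}=d_k\sum_{a\in\mathcal C}H_{ka}\quad(k\in\mathcal C),\qquad\sum_{b,k\in\mathcal C}d_bH_{bk}=1 .
$$

The coordinates of closed schools do not move. School $k$ closes at time $t_k$, and the process ends at time $\sum_kq_k$. A student receives her favorite school $k$ among those with $V_{ib}\ge x_b(t_k)$ for some $b$, and is unassigned if there is none.

**Bounds on the dynamics.** The remaining mass is $1-t\ge1-\sum_kq_k>0$. Since the density is bounded, all $x_b$ stay above a positive constant that does not depend on the policy. On that region the $H_{bk}$ are bounded, bounded away from zero, and Lipschitz in $(x,p)$.

The vector $d$ is the normalized invariant measure of a Markov chain with positive rates $H_{bk}$, so it is unique and smooth in $H$. Hence, for each $\mathcal C$, the velocity of $y=(x,z)$ is bounded and Lipschitz in $(x,p)$. Moreover $\dot z_k\ge\epsilon$ for open $k$, for a fixed $\epsilon>0$.

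**Comparison.** Use primes for the process under $p'$. Let $u_k=\min(t_k,t_k')$, and label schools so that $u_1\le\dots\le u_K$. Before $u_k$, the two sets of open schools differ for a total time of at most $\sum_{j<k}|t_j-t_j'|$. Gronwall's inequality gives

$$
\sup_{t\le u_k}|y(t)-y'(t)|\le C\Big(\|p'-p\|+\sum_{j<k}|t_j-t_j'|\Big).
$$

At time $u_k$, school $k$ is full in one process. In the other it fills at rate at least $\epsilon$ until it closes. Hence $|t_k-t_k'|\le|y(u_k)-y'(u_k)|/\epsilon$.

By induction, all $|t_k-t_k'|$ are $O(\|p'-p\|)$. Gronwall's inequality on the whole interval gives the same order for $\sup_t|y-y'|$, and thus for the change in each cutoff $x_b(t_k)$. A student's allocation changes only if one of her priorities lies between an old and a new cutoff. Since the density is bounded, $\delta(p,p')=O(\|p'-p\|)$. ∎

## Appendix D. Extensions

### D.1 Proof of Theorem 5.1

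Let $X_i(c)$ be either the outcome or an enrollment indicator under cutoffs $c$. Write $U(c)$ and $D_k(c)$ for their baseline means. These are Lipschitz, because conditional means are bounded and $\mathbb P_0(B_i(c)\ne B_i(c'))\le\sum_k|c_k-c_k'|$.

For $S\subseteq\{1,\dots,K\}$, let $F_S$ be the set of $c$ with $c_k\in(0,1)$ for $k\in S$ and $c_k=0$ otherwise. Every equilibrium lies in some $F_S$, since $c_k=1$ implies $D_k=0<q_k$.

**Step 1: Jumps are derivatives.** Fix $j\in S$ and the cutoffs other than $c_j$. Let $g^+(t)$ be the mean of $X_i$ given $V_{ij}=t$ when $j$ is added to the budget set. Let $g^-(t)$ be the mean when $j$ is removed. Neither function depends on $c_j$, and

$$
\mathbb E_0X_i(c)=\int_0^{c_j}g^-(t)\,dt+\int_{c_j}^1g^+(t)\,dt .
$$

If $c_j$ is a Lebesgue point of both, the jump at $c_j$ exists and

$$
\partial_j\mathbb E_0X_i(c)=-\mathcal J_j[X(c)].\tag{D.1}
$$

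The set where (D.1) holds is Borel, since both sides are limits of continuous quotients. Call $c\in F_S$ *good* if $U$ and $D$ are differentiable along $F_S$ at $c$ and (D.1) holds for all $X$ and all $j\in S$. By Fubini's theorem and (F1), almost every $c\in F_S$ is good.

**Step 2: Exceptional capacities.** Let $J=(\partial_jD_k)_{k,j\in S}$. Discard $q$ if, for some $S$ and some $c\in F_S$ with $D_S(c)=q_S$, one of the following holds:

- $c$ is not good;
- $J$ is singular at $c$;
- $D_k(c)=q_k$ for some $k\notin S$.

For empty $S$, only the last case applies. By (F4), the discarded set is null. For any other $q$, each equilibrium $c^0$ is good, has invertible $J$, and has spare capacity outside $S$. By (D.1), the equations in (a) read $J^\top v=\nabla_SU(c^0)$. This proves (a).

**Step 3: The reform.** Uniformly in $c$,

$$
\mathbb E_\theta X_i(c)=\mathbb E_0X_i(c)+\theta\,\mathbb E_0[X_i(c)s(W_i)]+o(\theta).
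$$

All three expectations are continuous in $c$, by dominated convergence. Near $(c^0,0)$, schools outside $S$ keep spare capacity and schools in $S$ keep positive cutoffs. Nearby equilibria are thus exactly the points $c^0+y$, with $y\in\mathbb R^S$, at which excess demand on $S$ vanishes. This excess demand is

$$
E(y,\theta)=Jy+\theta a+o(|y|+|\theta|),\qquad a_k=\mathbb E_0[\mathbf 1\{A_i=k\}s(W_i)].
$$

For a large constant $C$ and small $\theta$, the continuous map $y\mapsto y-J^{-1}E(y,\theta)$ sends the ball of radius $C|\theta|$ into itself. Brouwer's theorem gives an equilibrium there. Any solutions with $y\to0$ satisfy $y=-\theta J^{-1}a+o(\theta)$. The MPE is therefore

$$
\mathbb E_0[Y_is(W_i)]-\nabla_SU^\top J^{-1}a=\mathbb E_0[Y_is(W_i)]-v^\top a,
$$

which proves (b).

**Step 4: Uniqueness.** We adapt the argument of Azevedo and Leshno (2016). Suppose $c^1\neq c^0$ is another baseline equilibrium. Exchanging their roles if needed, $T=\{k:c_k^1<c_k^0\}\subseteq S$ is nonempty.

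Let $\bar D=\sum_{k\in T}D_k$. Under preference maximization, $\bar D$ is nonincreasing in the cutoffs in $T$ and nondecreasing in the others. Hence

$$
\bar D(c^0)\le\bar D(c^0\wedge c^1)\le\bar D(c^1)\le\sum_{k\in T}q_k=\bar D(c^0).
$$

So slightly lowering $c_j^0$, for $j\in T$, leaves $\bar D$ unchanged. Such a change can only move agents into $j$, so almost none of them come from outside $T$. The columns of $J$ indexed by $T$ are therefore supported on $T$ and each sums to zero. They are linearly dependent, contradicting Step 2.

Finally, any limit point of equilibria as $\theta\to0$ is a baseline equilibrium. Compactness of $[0,1]^K$ gives convergence to $c^0$. ∎

### D.2 Proof of Proposition 5.1

Each agent may apply to one school. School 1 has capacity $q$ and admits its applicants by lottery, with probability $c$. School 2 admits everyone. Rejected applicants are unplaced, and $Y_i=\mathbf 1\{A_i\neq0\}$.

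Untreated agents prefer school 2. A treated agent values school 1 at one, school 2 at $u_i>0$, and being unplaced at zero. She applies to school 1 when $u_i<c$. Let $\mathbb P(u_i<t)=\alpha t^\eta$ on $[0,1]$, where $\alpha\in(0,1)$ and $\eta\in\{1,2\}$.

If the treated share $x$ satisfies $q<\alpha x$, the unique equilibrium solves $\alpha xc^{1+\eta}=q$. Welfare is $1+q-q/c$, so

$$
\mathcal U'(x)=-\frac{q}{(1+\eta)\,xc}.
$$

The law of the data depends only on $(x,q,c)$. Suppose a Borel function $\Phi(x,q,c)$ equals the MPE for almost every $(x,q)$ in each economy. Fix $\eta$, apply Fubini's theorem over $\alpha$, and change variables from $\alpha$ to $c$. Then $\Phi=-q/\{(1+\eta)xc\}$ almost everywhere on the open set $\{0<q<xc^3,\ 0<x<1,\ 0<c<1\}$. This cannot hold for both $\eta=1$ and $\eta=2$. ∎
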